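# Uncertainty Quantification using Early-Stopped Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Incremental Generative Monte Carlo (Deep IGMC) measures uncertainty at a test input by repeatedly sampling a label there and retraining. In practice each retraining lasts a fixed number of epochs. We ask which posterior this produces, and answer for regression in the kernel regime. For every kernel, dataset, test input and training time $T$, the limit is Gaussian. Up to a finite-sample factor, its variance lies between $1$ and

$$\kappa=\int_0^\infty \exp\Big(-2\int_u^\infty \frac{e^{-s}}{s}\,ds\Big)\frac{du}{u^2}\approx 2.37$$

times the Gaussian process posterior variance with noise variance $\sigma^2$ and prior variance $\sigma^2T$. Up to a similar factor, the reported variance is at least the true mean squared error. The constants $1$ and $\kappa$ are optimal, and the error guarantee fails under every wider isotropic Gaussian prior. The results extend to a class of spectral learning algorithms, each with its own optimal constant.

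## 1 Introduction

Many methods estimate the uncertainty of a neural network by training it more than once. Deep ensembles vary the initialization (Lakshminarayanan et al., 2017). Predictive resampling varies the data, letting the model generate its own future observations (Fong et al., 2023). Deep IGMC (Zhang, 2023) is a particularly direct method of the second kind. It samples a label at the test input, appends that pair to the dataset, trains a new network from scratch, and repeats. The distribution of the long-run average label is called the *Incremental Generative Distribution Function* (IGDF).

Zhang argues that the learning algorithm carries an implicit prior, and proves convergence when the generative model reproduces the sample mean. His experiments, however, stop every training run after 30 epochs. A network stopped early does not reproduce the sample mean, and it does not minimize its loss. Each extra copy of the test input also makes it learn faster at that input. So what does Deep IGMC compute under a fixed training budget, and which prior does the budget encode?

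Earlier work answers neighboring questions. The asymptotics of predictive resampling have been studied for parametric recursions (Fong and Yiu, 2024), for rules driven by sample moments (Garelli et al., 2024), and for almost martingales (Battiston and Cappello, 2025). Recent constructions for networks and flexible regression use recursive updates (Zhumekenov et al., 2026; Agnoletto et al., 2026). Calibration is studied by Frazier and Wang (2026) and Wang et al. (2026). Ordinary ensembles of wide networks do not in general sample a posterior (Lee et al., 2019), although modified ensembles can (He et al., 2020).

Two results are closest to ours. Wang and Holmes (2024) recover the Bayesian posterior from a stable, nearly Bayes optimal algorithm whose refitted estimates form an approximate martingale. With early stopping, the total drift can be of the same order as the posterior standard deviation, and the Bayesian posterior is not recovered (Theorem 4). Ali et al. (2019) show that gradient flow at time $T$ has at most $1.69$ times the risk of ridge regression with penalty $1/T$. That comparison concerns a single fit. In IGMC every fit feeds into the next, and a constant-factor error in the influence of a label can compound without bound.

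We show that the total compounded error is bounded, and we find its worst case. This gives a two-sided comparison with the Bayesian posterior and a guarantee against overconfidence. Neither needs an assumption on the kernel's spectrum or a large-sample limit. To our knowledge, they are the first such guarantees for predictive resampling with early stopping.

## 2 Preliminary

Consider a model $f_\theta(x)=\langle\theta,\phi(x)\rangle$ with features $\phi(x)\in\mathbb R^d$, trained with squared loss. This describes last-layer training and wide networks in the kernel regime (Jacot et al., 2018; Lee et al., 2019). Only finitely many inputs will occur, so every positive semidefinite kernel is covered.

The dataset is $\mathcal D=\{(x_i,z_i)\}_{i=1}^M$, and $X$ is the matrix with rows $\phi(x_i)^\top$. For the test input $x$, write

$$A=X^\top X,\qquad v=\phi(x)\neq0 .$$

When we assess errors, we assume

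$$z=X\theta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I)\ \text{ independent of }\theta^*, \tag{1}$$

and the target is $\mu^*=\langle\theta^*,v\rangle$. The inputs are fixed throughout.

Under the prior $\theta^*\sim\mathcal N(0,\sigma^2\lambda_0^{-1}I)$, the Gaussian process posterior of $\mu^*$ has variance

$$V_{\rm GP}=\frac{\sigma^2}{m},\qquad \frac1m=v^\top(A+\lambda_0I)^{-1}v. \tag{2}$$

Thus the prior and the dataset together are worth $m$ direct observations at $x$. Under this prior, no estimator has mean squared error below $V_{\rm GP}$.

## 3 Early stopping as uncertainty quantifier

### 3.1 Definition of the early-stopped generative approach

To first order in the learning rate, one epoch of SGD with a fixed batch size takes a fixed step along the gradient of the *summed* loss. We therefore model a fixed number of epochs as gradient flow on $\frac12\|X\theta-z\|^2$ for a time $T$ that does not depend on the dataset. Starting from $\theta_0$, the flow ends at

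$$\theta=\theta_0+g(A)(X^\top z-A\theta_0),\qquad g(s)=\frac1{s+\lambda(s)}, \tag{3}$$

where $\lambda(s)=s/(e^{Ts}-1)$. It acts as a ridge penalty that equals $1/T$ at $s=0$ and is weaker in directions where there is more data.

This monotonicity is all we need. Call a spectral learning algorithm (3) *monotone* if $\lambda:[0,\infty)\to(0,\infty)$ is continuously differentiable and nonincreasing. Put $\lambda_0=\lambda(0)$, and use this value in (2). Ridge regression is monotone. So is implicit gradient descent with any positive steps $\eta_1,\dots,\eta_k$, for which $\lambda(s)=s/(\prod_j(1+\eta_js)-1)$.

For a monotone algorithm, define

$$\omega(u)=\frac1{1+u}\exp\int_{\lambda_0u}^\infty\Big(g(s)-\frac1{s+\lambda_0}\Big)ds,\qquad \omega_0=\omega(0),\qquad \kappa=\int_0^\infty\omega(u)^2du. \tag{4}$$

The integrand in the exponent is nonnegative and $O(s^{-2})$, so $1\le\kappa\le\omega_0^2<\infty$. Ridge regression has $\kappa=1$. Gradient flow has, for every $T$,

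$$\omega(u)=\frac1u\exp\Big(-\int_u^\infty\frac{e^{-s}}s\,ds\Big),\qquad \omega_0=e^{\gamma}\approx1.78,\qquad \kappa\approx2.37 .$$

Here $\gamma$ is Euler's constant, and the value of $\kappa$ is numerical. This $\omega$ is the Laplace transform of the Dickman function.

Algorithm 1 is the regression form of Zhang's Algorithm 2. We allow any initialization covariance with $0\preceq\Sigma_0\preceq\sigma^2\lambda_0^{-1}I$.

> **Algorithm 1: Deep IGMC with a fixed training budget**
>
> 1. Start from the dataset $\mathcal D$. For $h=1,\dots,H$:
>    - draw a fresh $\theta_0\sim\mathcal N(0,\Sigma_0)$;
>    - train $\theta$ by (3) on the current dataset;
>    - draw $y_h\sim\mathcal N(f_\theta(x),\sigma^2)$ and append $(x,y_h)$.
> 2. Record $\mu_H=(y_1+\dots+y_H)/H$.
> 3. Run steps 1 and 2 independently $N$ times, and return the empirical CDF $\hat F_{H,N}$ of the recorded values.

Given $\mathcal D$, let $F_H$, $\bar\mu_H$ and $V_H$ be the CDF, mean and variance of $\mu_H$. We use the same notation with $H=\infty$ for the limit, so that $F_\infty$ is the IGDF. Note that $\bar\mu_1$ is the ordinary prediction of the trained model, averaged over initializations.

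### 3.2 Variance, calibration and convergence of IGMC

The proofs rest on the following form of the prediction:

$$\mathrm E[y_{h+1}\mid\mathcal D,y_1,\dots,y_h]=\frac{\nu_ha_h+y_1+\dots+y_h}{\nu_h+h}. \tag{5}$$

Here $a_h$ is an estimate computed from $\mathcal D$, and $\nu_h$ is the number of observations it counts for. A Bayesian learner keeps both fixed. For a monotone learner, $a_h$ can move and $\nu_h$ can only decrease. The learner thus discounts the real data as synthetic labels accumulate. The first theorem bounds the extra spread that this causes.

**Theorem 1.** *For every monotone algorithm, dataset and test input, $\mu_H$ converges almost surely. Each $F_H$, $1\le H\le\infty$, is Gaussian with a variance that does not depend on the training labels, and*

$$\frac m{m+1}\,V_{\rm GP}\ \le\ V_\infty\ \le\ \kappa\,V_{\rm GP}.$$

**Proof:** See Appendix A.

The center of the IGDF is generally not the Bayesian posterior mean, so its error can exceed $V_{\rm GP}$. The next theorem shows that the extra spread pays for the extra error.

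**Theorem 2.** *Assume (1) with $\mathrm E[\theta^*\theta^{*\top}]\preceq\sigma^2\lambda_0^{-1}I$. Then for every $1\le H\le\infty$,*

$$\mathrm E(\bar\mu_H-\mu^*)^2\le\Big(1+\frac{\omega_0}m\Big)V_H .$$

*The ordinary prediction also satisfies $\mathrm E(\bar\mu_1-\mu^*)^2\le(1+\omega_0/m)V_\infty$.*

**Proof:** See Appendix B.

For gradient flow, the hypothesis includes every fixed parameter with $\|\theta^*\|^2\le\sigma^2T$. It also includes the prior $\mathcal N(0,\sigma^2TI)$, under which $\bar\mu_\infty-\mu^*$ is a centered Gaussian. In that case, for $\tau>0$ and a standard normal $G$,

$$\Pr\big(|\mu^*-\bar\mu_\infty|\le\tau\sqrt{V_\infty}\big)\ge\Pr\Big(|G|\le\frac{\tau}{\sqrt{1+e^\gamma/m}}\Big).$$

So an IGMC interval loses at most $O(1/m)$ of its nominal coverage, and it is at most $\sqrt\kappa\approx1.54$ times as long as the Bayesian interval.

Some loss of order $1/m$ occurs even for ridge regression. With $\Sigma_0=0$, its variance is $\sigma^2\sum_{h\ge1}(h+m)^{-2}<\sigma^2/(m+\frac12)$. Appendix B gives an adjustment of the sampling variance that removes the finite-sample factors from both theorems.

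We next bound the error due to finite $H$ and $N$. It is of order $1/H$ in the depth, compared with $1/\sqrt H$ in Zhang's bound for mean-preserving rules.

**Theorem 3.** *Under the hypothesis of Theorem 2,*

$$\mathrm E\,\|\hat F_{H,N}-F_\infty\|_1\le\sqrt{\frac{2\pi V_H}N}+\frac{(2\omega_0+1)\,\sigma\sqrt{m+1}}H,$$

*and $V_H\le(1+m/H)^2V_\infty$.*

**Proof:** See Appendix C.

## 4 The prior encoded by the training budget

We first show that the constants and the prior in Section 3 cannot be improved. Rescaling the features allows us to take $\lambda_0=1$ (see Appendix A).

**Theorem 4.** *Fix a monotone algorithm with $\lambda_0=1$.*

*(a) Let $d=1$ and $A=\alpha\ge0$, and let $v\to0$. Then $m\to\infty$,*

$$\frac{V_\infty}{V_{\rm GP}}\to(1+\alpha)\int_\alpha^\infty\omega(u)^2du,\qquad\text{and}\qquad \bar\mu_\infty=\Big(\frac{\omega(\alpha)}{g(\alpha)}+o(1)\Big)\bar\mu_1 .$$

*The first limit equals $\kappa$ at $\alpha=0$ and tends to $1$ as $\alpha\to\infty$.*

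*(b) For every $c>1$ there are $\eta>0$ and problems with $d=2$ and arbitrarily large $m$ with the following property. Under the prior $\mathcal N(0,c\sigma^2I)$, every estimator of $\mu^*$ has mean squared error at least $(1+\eta)V_\infty$.*

**Proof:** See Appendix D.

Theorems 2 and 4(b) identify the implicit prior. Among isotropic centered Gaussian priors, $\mathcal N(0,\sigma^2TI)$ is the widest under which training for time $T$ is never overconfident as $m\to\infty$.

Part (a) shows that the variance is inflated most at inputs unrelated to the training data. It also shows that IGMC is not centered at the model's own prediction. For gradient flow and small $\alpha$, self-labeling multiplies that prediction by nearly $e^\gamma$. For fixed small $\alpha>0$ and $X^\top z\ne0$, both this shift and $\sqrt{V_\infty}$ are of order $|v|$, so the drift does not become negligible.

Ordinary ensembles have no lower bound like that of Theorem 1. In the same example, the variance of the gradient flow prediction across initializations is at most $(1+\alpha)e^{-2\alpha}V_{\rm GP}$.

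Finally, two other natural budgets behave very differently from a fixed number of epochs. One is training to convergence. The other is a fixed number of gradient steps on the averaged loss, which corresponds to flow time $T/(M+h)$ after $h$ labels have been added.

**Theorem 5.** *Run Algorithm 1 with gradient flow and any fixed $\Sigma_0$.*

*(a) Suppose every run is trained to convergence and $v\notin\operatorname{range}(A)$. Then the IGDF is the law of the first trained model's prediction plus an independent $\mathcal N(0,\sigma^2\pi^2/6)$ variable.*

*(b) Suppose the flow time is $T/(M+h)$. Then $\mu_H\to0$ in mean square, for every dataset.*

**Proof:** See Appendix E.

In case (a), IGMC returns the ordinary ensemble with a blur that does not depend on the input. The factor $\pi^2/6$ is familiar from training on accumulated synthetic data (Gerstgrasser et al., 2024). In case (b), IGMC forgets the data and reports no uncertainty.

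## 5 Conclusion and future work

In the kernel regime, a training time $T$ supplies Deep IGMC with the prior variance $\sigma^2T$. The IGDF is generally not the Bayesian posterior for that prior. It is conservative up to a factor $1+O(1/m)$, and its variance exceeds the Bayesian one by at most the optimal factor $\kappa$.

Our analysis assumes fixed features, squared loss and a known noise level, and it idealizes SGD as gradient flow. It does not cover the softmax experiments of Zhang (2023). The proofs also rely on all synthetic labels being placed at one input, which makes the change in $A$ a rank-one matrix. We do not know whether a bound independent of the number of test inputs holds when several are labeled jointly.

## Appendix A: Proof of Theorem 1

Replace $\phi$ by $\phi/\sqrt{\lambda_0}$, all parameters $\theta$ by $\sqrt{\lambda_0}\,\theta$, and $\lambda(s)$ by $\lambda(\lambda_0s)/\lambda_0$. This preserves the predictions, $m$ and $\omega$. In Appendices A–D we may therefore assume $\lambda_0=1$ and $\Sigma_0\preceq\sigma^2I$.

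For real $t\ge0$, put

$$B_t=A+tvv^\top,\qquad \ell_t=v^\top g(B_t)v>0,\qquad \nu_t=\frac1{\ell_t}-t .$$

By the Sherman–Morrison formula, for $\epsilon>0$,

$$v^\top(B_t+\epsilon I)^{-1}v=\Big(t+\frac1{v^\top(A+\epsilon I)^{-1}v}\Big)^{-1}. \tag{6}$$

At $\epsilon=1$ this equals $1/(t+m)$.

The proof has three parts. We control $\nu_t$, then bound the long-run influence of each generated label, and finally solve the recursion for the labels.

### A.1 Weight of the real data

**Lemma 1.** *The function $t\mapsto\nu_t$ is nonincreasing, and $0<\nu_t\le m$.*

*Proof.* On the spectrum of $B_t$ we have $(s+1)^{-1}\le g(s)\le(s+\epsilon)^{-1}$, where $\epsilon=\lambda(\|B_t\|)>0$. Both bounds on $\nu_t$ now follow from (6).

Let $t>u$. Take orthonormal eigenbases $(e_i)$ of $B_t$ and $(e'_j)$ of $B_u$, with eigenvalues $\alpha_i$ and $\beta_j$. Since $B_t-B_u=(t-u)vv^\top$,

$$(\alpha_i-\beta_j)\langle e_i,e'_j\rangle=(t-u)\langle v,e_i\rangle\langle v,e'_j\rangle .$$

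Consequently,

$$\begin{aligned}\ell_u-\ell_t&=\sum_{i,j}\big(g(\beta_j)-g(\alpha_i)\big)\langle v,e_i\rangle\langle e_i,e'_j\rangle\langle e'_j,v\rangle\\&=(t-u)\sum_{\alpha_i\ne\beta_j}\frac{g(\beta_j)-g(\alpha_i)}{\alpha_i-\beta_j}\langle v,e_i\rangle^2\langle v,e'_j\rangle^2 .\end{aligned}$$

Because $\lambda$ is nonincreasing,

$$\frac{g(\beta)-g(\alpha)}{\alpha-\beta}=g(\alpha)g(\beta)\Big(1+\frac{\lambda(\alpha)-\lambda(\beta)}{\alpha-\beta}\Big)\le g(\alpha)g(\beta).$$

Hence $\ell_u-\ell_t\le(t-u)\ell_t\ell_u$. Dividing by $\ell_t\ell_u$ gives $\nu_t\le\nu_u$. $\square$

### A.2 Influence of a generated label

We use the classical spectral averaging formula of Birman and Solomyak (see Simon, 1998). Its finite-dimensional proof is short. Let $\alpha_1(t)\le\dots\le\alpha_d(t)$ be the eigenvalues of $B_t$, and let $\psi\ge0$ be continuous on $[0,\infty)$ with primitive $\Psi$. Since $\frac d{dt}\operatorname{tr}\Psi(B_t)=v^\top\psi(B_t)v$,

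$$\int_0^Lv^\top\psi(B_t)v\,dt=\sum_{i=1}^d\int_{\alpha_i(0)}^{\alpha_i(L)}\psi(s)\,ds\le\int_0^\infty\psi(s)\,ds. \tag{7}$$

The inequality holds because rank-one interlacing gives $\alpha_i(0)\le\alpha_i(L)\le\alpha_{i+1}(0)$ for $i<d$, so the intervals do not overlap.

The accumulated difference from ridge regression is measured by

$$\delta(s)=g(s)-\frac1{1+s}\ge0,\qquad D_h=\int_h^\infty v^\top\delta(B_t)v\,dt=\int_h^\infty\Big(\ell_t-\frac1{t+m}\Big)dt .$$

**Lemma 2.** *For every $h\ge0$, we have $D_h\le\int_{h/m}^\infty\delta(s)\,ds$.*

*Proof.* For $h=0$, apply (7). Otherwise let $u=h/m>0$. The function

$$q(s)=s(1+s)\delta(s)=\frac s{s+\lambda(s)}\,\big(1-\lambda(s)\big)$$

is nonnegative and nondecreasing, since both factors are. Set $\psi(s)=(q(s)-q(u))/(s(1+s))$ for $s\ge u$, and $\psi(s)=0$ for $s<u$. Then $\psi$ is continuous and nonnegative, and

$$\delta(s)\le q(u)\Big(\frac1s-\frac1{1+s}\Big)+\psi(s)\qquad(s>0).$$

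For $t>0$, the vector $v$ is orthogonal to $\ker B_t$. Letting $\epsilon\downarrow0$ in (6) gives $v^\top B_t^+v\le1/t$, where $B_t^+$ is the pseudoinverse. Therefore

$$v^\top\delta(B_t)v\le q(u)\Big(\frac1t-\frac1{t+m}\Big)+v^\top\psi(B_t)v .$$

Integrate over $t\ge h$, substituting $t=ms$ in the first term and using (7) for the second. This gives

$$D_h\le\int_u^\infty\frac{q(u)}{s(1+s)}\,ds+\int_u^\infty\psi(s)\,ds=\int_u^\infty\delta(s)\,ds.\qquad\square$$

For integers $h\ge0$, define

$$w_h=\lim_{H\to\infty}\frac1H\prod_{j=h}^{H-1}(1+\ell_j).$$

**Lemma 3.** *The limit exists, $hw_h\le1$, and*

$$\frac1{h+m}\le\ell_h\le w_h\le\frac{e^{D_h}}{h+m}\le\frac1m\,\omega\Big(\frac hm\Big). \tag{8}$$

*Moreover, $\sum_{h\ge0}w_hw_{h+1}\le\kappa/m$.*

*Proof.* For $h\ge1$, the expression under the limit equals $h^{-1}\prod_{j=h}^{H-1}\frac{1+\ell_j}{1+1/j}$. It decreases in $H$ because $\ell_j<1/j$. So the limit exists and $hw_h\le1$. The limit for $h=0$ then exists too, and for all $h\ge0$,

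$$w_h=(1+\ell_h)w_{h+1}. \tag{9}$$

The first inequality in (8) is Lemma 1. That lemma also gives $\ell_j\ge1/(j+\nu_h)$ for $j\ge h$. The product is therefore at least $(H+\nu_h)/(h+\nu_h)$, so $w_h\ge\ell_h$.

For the upper bound, monotonicity of $\nu_t$ gives

$$\log(1+\ell_j)=\int_j^{j+1}\frac{dt}{t+\nu_j}\le\int_j^{j+1}\ell_t\,dt. \tag{10}$$

Summing over $j$ shows that the product is at most $e^{D_h}(H+m)/(h+m)$. Lemma 2 and (4) complete the proof of (8).

Finally, $\omega'=-g\omega$, so $(1/\omega)''=(g'+g^2)/\omega=-\lambda'g^2/\omega\ge0$. On any interval $[a,b]$, the function $1/\omega$ thus lies below its chord $C$, and

$$\int_a^b\omega^2\ge\int_a^bC^{-2}=(b-a)\,\omega(a)\,\omega(b).$$

Applying this on each interval $[h/m,(h+1)/m]$ gives

$$\sum_{h\ge0}w_hw_{h+1}\le\frac1{m^2}\sum_{h\ge0}\omega\Big(\frac hm\Big)\omega\Big(\frac{h+1}m\Big)\le\frac\kappa m.\qquad\square$$

### A.3 The limit distribution

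Let $S_h=y_1+\dots+y_h$, $r_h=g(B_h)v$ and $c_h=\langle Xr_h,z\rangle$. Since $(B_h+\lambda(B_h))r_h=v$ and $\langle v,r_h\rangle=\ell_h$,

$$\big(A+\lambda(B_h)\big)r_h=(1-h\ell_h)v=\nu_h\ell_hv. \tag{11}$$

Take the inner product with $r_h$ and use $\lambda^2\le\lambda$ to obtain

$$\|Xr_h\|^2+\|\lambda(B_h)r_h\|^2\le\nu_h\ell_h^2\le\ell_h. \tag{12}$$

After $h$ labels have been added, (3) applies with $B_h$ in place of $A$ and $X^\top z+S_hv$ in place of $X^\top z$. The prediction at $x$ is $c_h+\ell_hS_h+\langle\lambda(B_h)r_h,\theta_0\rangle$. Hence

$$y_{h+1}=c_h+\ell_hS_h+\xi_{h+1}, \tag{13}$$

where the $\xi_{h+1}\sim\mathcal N(0,\sigma^2(1+\zeta_h))$ are independent. The numbers $\zeta_h$ account for initialization. They do not depend on the labels, and (12) gives $0\le\zeta_h\le\ell_h$. Setting $a_h=c_h/(\nu_h\ell_h)$ yields (5).

Put $p_h=\nu_h\ell_hw_{h+1}>0$. By (9), $p_h=(h+1)w_{h+1}-hw_h$. Lemma 3 therefore gives

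$$P_H:=\sum_{h<H}p_h=Hw_H\in\Big[\frac H{H+m},\,1\Big],\qquad P_\infty=1. \tag{14}$$

By (9) and (13), $w_{h+1}S_{h+1}-w_hS_h=p_ha_h+w_{h+1}\xi_{h+1}$. Summing from $S_0=0$, we find

$$\mu_H=\frac1{P_H}\sum_{h<H}\big(p_ha_h+w_{h+1}\xi_{h+1}\big).$$

Thus $F_H$ is Gaussian, with

$$\bar\mu_H=\frac1{P_H}\sum_{h<H}p_ha_h,\qquad V_H=\frac{\sigma^2}{P_H^2}\sum_{h<H}(1+\zeta_h)w_{h+1}^2. \tag{15}$$

By (9) and (12),

$$|p_ha_h|=w_{h+1}|c_h|\le\sqrt m\,\|z\|\,(w_h-w_{h+1}),$$

which is summable. Also $(1+\zeta_h)w_{h+1}^2\le w_hw_{h+1}$, so the independent noise terms have summable variances. It follows that $\mu_H$ converges almost surely to a Gaussian variable, and (15) holds for $H=\infty$. Lemma 3 now gives

$$\frac1{m+1}\le\sum_{h\ge1}\frac1{(h+m)^2}\le\frac{V_\infty}{\sigma^2}\le\sum_{h\ge0}w_hw_{h+1}\le\frac\kappa m.\qquad\square$$

## Appendix B: Proof of Theorem 2

By (1) and (11),

$$c_h-\nu_h\ell_h\mu^*=\langle Xr_h,\varepsilon\rangle-\langle\lambda(B_h)r_h,\theta^*\rangle .$$

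The two terms are orthogonal in $L^2$. By (12) and the hypothesis on $\theta^*$, their second moments sum to at most $\sigma^2\nu_h\ell_h^2$. Dividing by $(\nu_h\ell_h)^2$ gives

$$\mathrm E(a_h-\mu^*)^2\le\frac{\sigma^2}{\nu_h}. \tag{16}$$

By (15), $\bar\mu_H$ is a convex combination of the $a_h$ with nonrandom weights. Jensen's inequality and $\ell_h\le w_h$ yield

$$\mathrm E(\bar\mu_H-\mu^*)^2\le\frac{\sigma^2}{P_H}\sum_{h<H}\ell_hw_{h+1}\le\frac{\sigma^2}{P_H}\sum_{h<H}(1+\ell_h)w_{h+1}^2. \tag{17}$$

We have $\ell_h\le w_h\le w_0\le\omega_0/m$ and $P_H\le1$. By (15), the right side is at most $(1+\omega_0/m)V_H$.

For $H=\infty$, the middle expression in (17) telescopes to $\sigma^2w_0$. Since $\bar\mu_1=a_0$, inequality (16) gives

$$\mathrm E(\bar\mu_1-\mu^*)^2\le\sigma^2\ell_0\le\sigma^2w_0\le\Big(1+\frac{\omega_0}m\Big)V_\infty.\qquad\square$$

**Removing the finite-sample factors.** Take $\Sigma_0=0$ and sample $y_{h+1}$ with variance $\sigma^2(1+\ell_h)$. Then (13) holds with $\zeta_h=\ell_h$, so $V_\infty=\sigma^2\sum_hw_hw_{h+1}$. Lemma 3 and (17) give, for every $m>0$,

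$$V_{\rm GP}\le V_\infty\le\kappa V_{\rm GP},\qquad \mathrm E(\bar\mu_H-\mu^*)^2\le V_H .$$

## Appendix C: Proof of Theorem 3

### C.1 Error due to the depth $H$

The $L^1$ distance between two CDFs is their Wasserstein-1 distance. Coupling the two Gaussians through one standard normal variable gives

$$\|F_H-F_\infty\|_1\le|\bar\mu_H-\bar\mu_\infty|+\big|\sqrt{V_H}-\sqrt{V_\infty}\big| .$$

For the means, write

$$\bar\mu_H-\bar\mu_\infty=(P_H^{-1}-1)\sum_{h<H}p_h(a_h-\mu^*)-\sum_{h\ge H}p_h(a_h-\mu^*).$$

By (16), $p_h\,\mathrm E|a_h-\mu^*|\le\sigma\sqrt m\,(w_h-w_{h+1})$. By (14), $P_H^{-1}-1\le m/H$. Hence

$$\mathrm E|\bar\mu_H-\bar\mu_\infty|\le\sigma\sqrt m\Big(\frac mHw_0+w_H\Big)\le\frac{(\omega_0+1)\sigma\sqrt m}H .$$

For the variances, (14), (15) and $w_hw_{h+1}\le1/(h(h+1))$ give

$$V_\infty-\frac{\sigma^2}H\le V_H\le\Big(1+\frac mH\Big)^2V_\infty .$$

Theorem 1 then implies

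$$-\frac{\sigma\sqrt{m+1}}H\le\sqrt{V_H}-\sqrt{V_\infty}\le\frac{\sigma\sqrt{\kappa m}}H .$$

Since $1\le\sqrt\kappa\le\omega_0$, we conclude that $\mathrm E\|F_H-F_\infty\|_1\le(2\omega_0+1)\sigma\sqrt{m+1}/H$.

### C.2 Error due to the sample size $N$

Given $\mathcal D$, the variable $\hat F_{H,N}(t)$ has mean $F_H(t)$ and variance $F_H(t)(1-F_H(t))/N$. The Gaussian tail bound gives $F_H(t)(1-F_H(t))\le\frac12\exp(-(t-\bar\mu_H)^2/(2V_H))$. Therefore

$$\mathrm E\|\hat F_{H,N}-F_H\|_1\le\frac1{\sqrt{2N}}\int_{\mathbb R}e^{-t^2/(4V_H)}dt=\sqrt{\frac{2\pi V_H}N}.$$

The triangle inequality finishes the proof. $\square$

## Appendix D: Proof of Theorem 4

### D.1 Optimality of the constants

Put $\epsilon=v^2$. Then $m=(1+\alpha)/\epsilon$ and $\ell_t=\epsilon g(\alpha+\epsilon t)$. In particular, $\sup_t\ell_t=O(\epsilon)$. Since $\omega'=-g\omega$ and $u\omega(u)\to1$ as $u\to\infty$,

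$$\lim_{H\to\infty}\frac1H\exp\int_h^H\ell_t\,dt=\epsilon\,\omega(\alpha+\epsilon h).$$

The gap in inequality (10) is

$$\int_j^{j+1}\frac{\nu_j-\nu_t}{(t+\nu_t)(t+\nu_j)}\,dt\le(\nu_j-\nu_{j+1})\sup_t\ell_t^2 .$$

These gaps sum to at most $m\sup_t\ell_t^2=O(\epsilon)$. Thus, uniformly in $h$,

$$w_h=(1+O(\epsilon))\,\epsilon\,\omega(\alpha+\epsilon h).$$

We also have $\zeta_h=O(\epsilon)$ uniformly. As $\omega^2$ is decreasing and integrable, the Riemann sum in (15) gives $V_\infty/\epsilon\to\sigma^2\int_\alpha^\infty\omega^2$. This is the first limit. It equals $\kappa$ at $\alpha=0$, and it tends to $1$ as $\alpha\to\infty$ because $u\omega(u)\to1$.

In dimension one, $c_h=(\ell_h/\ell_0)c_0$ and $c_0=\bar\mu_1$. Hence $\bar\mu_\infty=\sum_hw_{h+1}c_h=(w_0/\ell_0)\bar\mu_1$. Since $w_0/\ell_0\to\omega(\alpha)/g(\alpha)$, part (a) follows.

### D.2 Optimality of the prior

For $0<\rho<\alpha$ and $\epsilon>0$, take

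$$A=\operatorname{diag}(0,\alpha),\qquad v=\sqrt\epsilon\,(\sqrt\rho,\sqrt\alpha)^\top .$$

The larger eigenvalue of $B_t$ is at least $\alpha$. Testing on the unit vector orthogonal to $v$ shows that the smaller one is at most $\alpha\rho/(\alpha+\rho)\le\rho$. The identity in (7) therefore gives, for all $h$,

$$D_h\le\Delta:=\int_0^\rho\delta(s)\,ds+\int_\alpha^\infty\delta(s)\,ds .$$

By (8),

$$V_\infty\le\sigma^2\sum_{h\ge0}\frac{e^{2\Delta}}{(h+m)(h+m+1)}=\frac{\sigma^2e^{2\Delta}}m .$$

Here $1/m=\epsilon(\rho+\alpha/(1+\alpha))\le\epsilon(1+\rho)$. Under the prior $\mathcal N(0,c\sigma^2I)$, the Bayes risk is

$$\sigma^2v^\top(A+c^{-1}I)^{-1}v\ge\sigma^2\Big(\frac1m+(c-1)\epsilon\rho\Big)\ge\frac{\sigma^2}m\Big(1+\frac{(c-1)\rho}{1+\rho}\Big).$$

The function $\delta$ is continuous and integrable, with $\delta(0)=0$. In particular, $\int_0^\rho\delta=o(\rho)$. Choose $\rho$ small and then $\alpha$ large, so that

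$$1+\eta:=e^{-2\Delta}\Big(1+\frac{(c-1)\rho}{1+\rho}\Big)>1 .$$

The Bayes risk is then at least $(1+\eta)V_\infty$ for every $\epsilon$, and $m\to\infty$ as $\epsilon\to0$. This proves part (b). $\square$

## Appendix E: Proof of Theorem 5

(a) Since $v\notin\operatorname{range}(A)$, the prediction at $x$ can be changed without changing any prediction on $\mathcal D$. For $h\ge1$, every minimizer of the loss therefore predicts $S_h/h$ at $x$. It follows that

$$\mu_H=f_\theta(x)+\sum_{h=1}^H\frac{\sigma G_h}h,$$

where $f_\theta$ is the first trained model and the $G_h$ are independent standard normal variables. Let $H\to\infty$.

(b) Put $T_h=T/(M+h)$ and $g_1(s)=(1-e^{-s})/s$. Recursion (13) holds with $g(s)=T_hg_1(T_hs)$ at step $h$, and the noise variances are bounded. Since $T_h\to0$, we have $c_h\to0$. Since $T_hB_h\to Tvv^\top$, we have $1-h\ell_h\to e^{-T\|v\|^2}>0$. Now

$$\mu_{h+1}=\Big(1-\frac{1-h\ell_h}{h+1}\Big)\mu_h+\frac{c_h+\xi_{h+1}}{h+1}.$$

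For some $\beta>0$, both $|\bar\mu_h|$ and $V_h$ therefore eventually satisfy

$$u_{h+1}\le\Big(1-\frac\beta{h+1}\Big)u_h+o\Big(\frac1h\Big).$$

Because $\sum_h1/h$ diverges, both tend to zero. $\square$
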